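# On the reduction of martingale inequalities for self-adjoint operators to the diagonal case

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that, in every unitarily invariant norm, a self-adjoint matrix martingale with conditionally symmetric differences satisfies the upper Burkholder–Davis–Gundy inequality with the same constant as diagonal martingales, up to an absolute factor. The square function may moreover be replaced by the expected norm of the same sum with independent signs, and the resulting tail is sub-Gaussian. The proof rests on a new form of intrinsic dimension, defined through operator scaling. The results extend to the infinite-dimensional setting whenever the diagonal constant is finite.

## 1. Introduction

Martingales with values in self-adjoint operators arise whenever an operator is estimated from sequentially collected data. Their operator norm is controlled by the matrix Freedman inequality [Tro11]. Hsu, Kakade and Zhang [HKZ11] and Minsker [Min11] replaced the dimension in such bounds by trace quantities; see [KS24], [PXZ25], [MR26] for later developments. In [Min11], the bound for martingales is weaker than the bound for independent summands. This leads to a general question: how large can a martingale be, compared with the corresponding sum of independent operators, and how much of the loss is due to noncommutativity?

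For the Schatten norms of order $1<q<\infty$, a dimension-free comparison follows from the work of Pisier and Xu [PX97]. The distributional estimates of [JSWZ21] and the sharp Burkholder inequality of [JOWZ26] concern norms on the product of the probability space with the spectrum. For a general unitarily invariant norm, these differ from the moments of the norm of a random operator. In a Banach space, the comparison of a martingale with its randomized version was introduced by Garling [Gar90]. It holds in UMD spaces and in $L_1$, and fails in $c_0$; see also [CV07], [CV11].

The purpose of this note is to show that, for conditionally symmetric differences, noncommutativity costs only an absolute constant, whatever the unitarily invariant norm. Let $S_m=\sum_{i\le m}X_i$ and let $\varepsilon_i'$ be independent signs. We prove that
$$
\mathbb E\max_{m\le n}\|S_m\|_\Phi\le C\beta\ \mathbb E\min\Big\{\Big\|\Big(\sum_{i\le n}X_i^2\Big)^{1/2}\Big\|_\Phi,\ \mathbb E'\Big\|\sum_{i\le n}\varepsilon_i'X_i\Big\|_\Phi\Big\},
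$$
where $\beta$ is the best constant in the square function inequality for *diagonal* martingales. No smoothness or interpolation property of the norm is assumed. The result is in the spirit of the reduction of Hilbert space martingales to two dimensions by Kallenberg and Sztencel [KS91].

We treat only inequalities with the same norm on both sides. Martingales that are not conditionally symmetric are covered only through symmetrization, and we make no attempt to optimize $C$.

We first introduce the intrinsic dimension, then prove the main inequality, and finish with an application to integral operators.

## 2. Intrinsic dimension for sums with independent signs

Below, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The vector of singular values of $A$, in nonincreasing order, is $\mu(A)$. For a vector $x$, let $\|x\|_{(k)}$ be the sum of the $k$ largest numbers $|x_i|$.

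A norm $\|\cdot\|_\Phi$ on $\mathbb R^d$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. We set $\|A\|_\Phi:=\|\mu(A)\|_\Phi$; every unitarily invariant norm has this form. We write $x\prec_w y$ if $\|x\|_{(k)}\le\|y\|_{(k)}$ for all $k$. By Ky Fan's theorem [Bha97], this implies $\|x\|_\Phi\le\|y\|_\Phi$. The letter $C$ denotes absolute constants.

Fix self-adjoint $d\times d$ matrices $A_1,\dots,A_n$, and put $Q:=\sum_iA_i^2$ and $G:=\sum_i\varepsilon_i'A_i$. For $s>0$, define
$$
h(s):=\inf\Big\{\log\det L^{-1}:\ 0\prec L\preceq I,\ \ \sum_{i=1}^n(LA_iL)^2\preceq s^2I\Big\}.
$$
Thus $h(s)$ is the logarithmic volume that must be given up to bring the variance down to $s^2$. It is nonincreasing in $s$ and vanishes for large $s$. Define the nonincreasing vector $a\in\mathbb R^d$ by
$$
a_k:=\sup\{s>0:\ 128\,h(s)\ge k\},\qquad \sup\emptyset:=0.
$$

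**Theorem 2.1.** *(a) For every symmetric norm,*
$$
\|a\|_\Phi\le 2^{15}\min\big\{\|Q^{1/2}\|_\Phi,\ \mathbb E\|G\|_\Phi\big\}.
$$
*(b) For every $s>0$ there exist self-adjoint matrices $A_i^{(s)}$ and orthogonal projectors $q_1^{(s)}\succeq\dots\succeq q_n^{(s)}$, where $A_i^{(s)}$ and $q_i^{(s)}$ are Borel functions of $A_1,\dots,A_i$ only, such that*

*(i) $\sum_i(A_i^{(s)})^2\preceq s^2I$, and $A_i^{(s)}=A_i$ if $s^2>\|Q\|$;*

*(ii) $q_m^{(s)}\big(A_i^{(s)}-A_i\big)q_m^{(s)}=0$ for $i\le m$;*

*(iii) $\operatorname{rank}\big(I-q_n^{(s)}\big)\le64\,h(s/4)$.*

**Remarks:**

1. The matrix $L$ in the definition of $h$ may depend on the whole sequence. Part (b) says that a procedure which does not see the future is almost as economical.
2. The functional $h$ is a constrained variant of the capacity used in operator scaling [Gur04].
3. The projectors are a variant of those of Cuculescu [Cuc71]. Such projectors are used in [JOWZ26] to keep the variation of a stopped martingale bounded. Here they are built from the variation of the *compressed* sequence, and the main point is the bound (iii).

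*Proof.* **(a)** Let $y$ be either $\mu(Q^{1/2})$ or the vector with coordinates $y_k=\mathbb E\mu_k(G)$. We claim that
$$
h(s)\le16\sum_k\log_+\frac{16y_k}{s}.\tag{2.1}
$$
In the first case it suffices to take $L=\min(1,sQ^{-1/2})$, because $\sum_i(LA_iL)^2\preceq LQL$.

In the second case, let $P$ minimize
$$
\frac1{2s^2}\sum_i\operatorname{tr}(PA_iPA_i)-\log\det P
$$
over $0\prec P\preceq I$. The minimum is attained, since the function tends to infinity as $P$ becomes singular. Its gradient at $P$ is $\nabla=s^{-2}\sum_iA_iPA_i-P^{-1}$. The directions $-vv^*$ and $I-P$ are feasible, so $\nabla\preceq0$ and $\operatorname{tr}\nabla(I-P)\ge0$. It follows that $\nabla(I-P)=0$. With $L:=P^{1/2}$ we obtain
$$
\sum_i(LA_iL)^2=s^2(I+L\nabla L)\preceq s^2I,
$$
with equality on the range of $I-L$.

For $0<\tau<1$, let $\Pi$ be the spectral projector of $L$ for $(0,\tau]$, and suppose that its rank $m=m(\tau)$ is positive. The matrices $B_i:=s^{-1}LA_iL\Pi$ satisfy $\sum_iB_i^*B_i=\Pi$ and $\sum_iB_iB_i^*\preceq I$. We now use the fourth moment method familiar from lower Khintchine inequalities; see, e.g., [HM07]. For $B:=\sum_i\varepsilon_i'B_i$ we have $\mathbb E\operatorname{tr}B^*B=m$ and
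$$
\mathbb E\operatorname{tr}(B^*B)^2\le m+2\sum_{i,j}\|B_i^*B_j\|_2^2=m+2\operatorname{tr}\Big(\sum_iB_iB_i^*\Big)^2\le3m.
$$
Let $\nu\le m$ be the number of singular values of $B$ exceeding $1/2$. The Cauchy–Schwarz inequality gives $m\le m/4+(3m\,\mathbb E\nu)^{1/2}$. Hence $\mathbb E\nu\ge3m/16$, and so $\mathbb P(\nu\ge m/16)\ge1/8$.

Since $\mu_k(B)\le\tau\mu_k(G)/s$, we conclude that $y_k\ge s/(16\tau)$ for $k=\lceil m/16\rceil$. In other words,
$$
m(\tau)\le16\,\#\{k:\ 16y_k\ge s/\tau\}.
$$
Now (2.1) follows from $h(s)\le\log\det L^{-1}=\int_0^1m(\tau)\,d\tau/\tau$.

By definition, $\#\{k:a_k>s\}\le128\,h(s)$. Integrating (2.1) over $s>u\ge 0$, we get
$$
\sum_i(a_i-u)_+\le2^{11}\sum_i(16y_i-u)_+ .
$$
For $u=16y_k$ this yields
$$
\|a\|_{(k)}\le ku+2^{11}\big(16\|y\|_{(k)}-ku\big)\le2^{15}\|y\|_{(k)}.
$$
Thus $a\prec_w2^{15}y$. Part (a) follows, since $\|\mathbb E\mu(G)\|_\Phi\le\mathbb E\|G\|_\Phi$.

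**(b)** Put $A(t):=A_i$ for $i-1<t\le i$. Starting from $V(0)=0$, let
$$
V'(t)=\tilde A(t)^2,\qquad \tilde A(t):=q(t)A(t)q(t),
$$
where $q(t)$ is the projector onto the range of $W(t):=s^2I-V(t)$. Explicitly, $q$ stays constant until $qVq$ acquires the eigenvalue $s^2$, and the corresponding eigenspace is then removed from $q$. Hence $q$ decreases, has at most $d$ jumps, and $0\preceq W(t)\preceq s^2q(t)$. Set
$$
A_i^{(s)}:=\int_{i-1}^i\tilde A(t)\,dt,\qquad q_i^{(s)}:=q(i).
$$
Operator convexity of the square gives $\sum_i(A_i^{(s)})^2\preceq V(n)\preceq s^2I$. The rest of (i), as well as (ii), is immediate.

To prove (iii), let $L$ be admissible for $h(s/4)$. Choose an orthonormal basis $v_1,\dots,v_d$ in which the range of every $q(t)$ is spanned by an initial segment. Write $T=LU$ with $U$ unitary and $T$ upper triangular. Then $\|T\|\le1$ and $Tq(t)=q(t)Tq(t)$. The matrices $Y(t):=T^*A(t)T$ satisfy $\int_0^nY(t)^2dt\preceq(s^2/16)I$. Define
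$$
M(t):=Tq(t)T^*,\qquad \pi(t):=q(t)-M(t).
$$
Both matrices lie between $0$ and $q(t)$, and
$$
\tilde A=M\tilde AM+\pi\tilde AM+\tilde A\pi,\qquad M\tilde AM=TqYqT^*.
$$
Let $p:=I-q(n)$ and $r:=\operatorname{rank}p$. Since $I-q(t)\preceq p$,
$$
\|p\tilde A\|_2\le\|pTqY\|_2+2\|\pi\tilde A\|_2\le\|pTY\|_2+\|pY\|_2+2\big(\operatorname{tr}\pi\tilde A^2\big)^{1/2}.
$$
Take the $L_2(0,n)$ norm of both sides. As $\int_0^n\|p\tilde A\|_2^2\,dt=\operatorname{tr}pV(n)=rs^2$, we find
$$
s\sqrt r\le\frac{s\sqrt r}2+2\Big(\int_0^n\operatorname{tr}(\pi V')\,dt\Big)^{1/2}.\tag{2.2}
$$

It remains to bound the integral. Summation by parts, together with $\operatorname{tr}\pi(n)W(n)\ge0$, gives
$$
\int_0^n\operatorname{tr}(\pi V')\,dt\le s^2\operatorname{tr}\pi(0)+\sum_t\operatorname{tr}\big[(\pi(t)-\pi(t-))W(t)\big],
$$
where the sum runs over the jumps of $q$. Here $\operatorname{tr}\pi(0)=d-\|T\|_2^2\le\sum_l(1-|T_{ll}|^2)$.

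At a jump, let $g:=q(t-)-q(t)$. Then $\pi(t)-\pi(t-)=TgT^*-g$ and $gW(t)=0$. The corresponding term is therefore at most
$$
s^2\|q(t)Tg\|_2^2\le s^2\sum_{l:\,gv_l=v_l}\big(1-|T_{ll}|^2\big),
$$
because each such $v_l$ is orthogonal to the range of $q(t)$. Each index $l$ occurs at most once. Using $1-x^2\le-2\log x$, we obtain
$$
\int_0^n\operatorname{tr}(\pi V')\,dt\le4s^2\log\det L^{-1}.
$$
Together with (2.2), this gives $r\le64\log\det L^{-1}$. $\square$

## 3. Reduction to the diagonal case for martingale differences

We turn to dependent summands. Let $(\mathcal F_i)$ be a filtration, and let $\varepsilon_i$ be an $\mathcal F_i$-measurable symmetric sign, independent of $\mathcal F_{i-1}$. A sequence is *predictable* if its $i$-th term is $\mathcal F_{i-1}$-measurable.

A sequence $(X_i)$ is *conditionally symmetric* if $X_i$ and $-X_i$ have the same law given $X_1,\dots,X_{i-1}$. On an enlarged probability space, every such sequence has the form $X_i=\varepsilon_iA_i$ with $A_i$ predictable. Indeed, take independent signs $\varepsilon_i$, put $A_i:=\varepsilon_iX_i$, and let $\mathcal F_i$ be generated by $\varepsilon_1,\dots,\varepsilon_i,A_1,\dots,A_{i+1}$.

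For $1\le p<\infty$, let $\beta_p=\beta_p(\Phi)$ be the smallest constant such that
$$
\Big\|\max_{m\le n}\Big\|\sum_{i\le m}\varepsilon_ib_i\Big\|_\Phi\Big\|_{L_p}\le\beta_p\,\Big\|\,\Big\|\Big(\sum_{i\le n}b_i^2\Big)^{1/2}\Big\|_\Phi\Big\|_{L_p}\tag{3.1}
$$
for all $n$, all such filtrations and all predictable $b_i\in\mathbb R^d$. Operations on vectors are understood coordinatewise. Note that $1\le\beta_p<\infty$. For $x\in\mathbb R^d$ and an integer $u\ge0$, put $x^{[u]}_k:=x_{2^uk}$, with $x_l:=0$ for $l>d$.

We call $Z(m)$, $0\le m\le n$, a *sign supermartingale* if $Z(0)\in[0,1]$ is $\mathcal F_0$-measurable and $Z(m)=Z^{\varepsilon_m}(m)$, where $Z^\pm(m)\ge0$ are predictable and $Z^+(m)+Z^-(m)\le2Z(m-1)$.

The following two consequences of (3.1) are all that we need to know about the norm.

**Proposition 3.1.** *Let $\theta:=\min(\beta_p,\sqrt p\,\beta_1)$.*

*(a) If $x\in\mathbb R^d$ is nonnegative and nonincreasing, then $\sum_{u\ge0}\|x^{[u]}\|_\Phi\le10\,\theta^2\|x\|_\Phi$.*

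*(b) For $j\in\mathbb Z$ and $k\le d$, let $\chi_{jk}(m)\in\{0,1\}$ be predictable and nondecreasing in $m$, with $\chi_{jk}(0)=0$. Let $Z_{jk}$ be sign supermartingales such that $Z_{jk}^\pm(m)=Z_{jk}(m-1)$ whenever $\chi_{jk}(m)=0$. Define vectors $w$ and $\Lambda(m)$ by*
$$
w_k:=\sum_j2^j\chi_{jk}(n),\qquad\Lambda_k(m):=\sum_j2^j\chi_{jk}(m)\log\big(1+Z_{jk}(m)\big).
$$
*Then*
$$
\Big\|\max_{m\le n}\|\Lambda(m)\|_\Phi\Big\|_{L_p}\le8\,\theta^2\,\big\|\,\|w\|_\Phi\big\|_{L_p}.
$$

*Proof.* (a) Fix $u\ge1$. For each $k\le d2^{-u}$, label the coordinates in $((k-1)2^u,k2^u]$ by the points $\eta\in\{-1,1\}^u$. For $i\le u$, let $b_i$ equal $\eta_ix_{2^uk}/\sqrt u$ at the coordinate labelled $\eta$, and zero outside these blocks. Then $(\sum_ib_i^2)^{1/2}\le x$. In the $k$-th block, $\sum_i\varepsilon_ib_i$ equals $\sqrt u\,x_{2^uk}$ at $\eta=(\varepsilon_1,\dots,\varepsilon_u)$. Hence
$$
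\sqrt u\,\|x^{[u]}\|_\Phi\le\min(\beta_1,\beta_p)\|x\|_\Phi\le\theta\|x\|_\Phi.
$$
With $u_0:=\lceil4\theta^2\rceil\le5\theta^2$, iteration gives $\|x^{[u]}\|_\Phi\le2^{-\lfloor u/u_0\rfloor}\|x\|_\Phi$. Summing over $u$ proves (a).

(b) We may assume that $\|w\|_\Phi\in L_p$. Put
$$
c_{jk}(i):=\frac{Z_{jk}^+(i)-Z_{jk}^-(i)}{2\big(1+Z_{jk}(i-1)\big)}.
$$
These variables are predictable, lie in $(-1,1)$, and vanish when $\chi_{jk}(i)=0$. Moreover,
$$
1+Z_{jk}(i)\le\big(1+Z_{jk}(i-1)\big)\big(1+\varepsilon_ic_{jk}(i)\big).
$$
Since $\log(1+x)\le x-x^2/4$ for $|x|<1$,
$$
\log\big(1+Z_{jk}(m)\big)+\frac14\sum_{i\le m}c_{jk}(i)^2\le1+\sum_{i\le m}\varepsilon_ic_{jk}(i).
$$
Let $b_i$ have coordinates $\sum_j2^jc_{jk}(i)$, and put $D_m:=\sum_{i\le m}\varepsilon_ib_i$. Multiply the last inequality by $2^j\chi_{jk}(m)$ and sum over $j$. Using the Cauchy–Schwarz inequality for the second bound, we get
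$$
\Lambda(m)\le w+|D_m|,\qquad\sum_{i\le n}b_i^2\le4w\,(w+|D_n|).\tag{3.2}
$$
In particular,
$$
\Big(\sum_{i\le n}b_i^2\Big)^{1/2}\le2\beta_pw+\frac{w+|D_n|}{2\beta_p}.
$$
Insert this into (3.1). The term containing $D_n$ can be absorbed by the left-hand side, which is finite because $|D_m|\le nw$. This gives $\|\max_m\|D_m\|_\Phi\|_{L_p}\le(4\beta_p^2+1)\|\,\|w\|_\Phi\|_{L_p}$, whence
$$
\Big\|\max_{m\le n}\|\Lambda(m)\|_\Phi\Big\|_{L_p}\le6\beta_p^2\,\big\|\,\|w\|_\Phi\big\|_{L_p}.\tag{3.3}
$$

To obtain the constant $8p\beta_1^2$, fix $m\ge1$. Restart the processes at time $m$ by setting $Z'_{jk}(l):=Z_{jk}(l)/(1+Z_{jk}(m))$ for $l\ge m$. Let $\Lambda'(l)$ be the corresponding vectors, with $\Lambda'(m):=0$. We have
$$
1+Z_{jk}(l)\le2\big(1+Z_{jk}(m-1)\big)\big(1+Z_{jk}'(l)\big),
$$
where the last factor can be omitted for $l=m$. Also, $Z_{jk}(m-1)\le1$ if $\chi_{jk}(m-1)=0$. Therefore
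$$
\Lambda(l)\le\Lambda(m-1)+2w+\Lambda'(l),\qquad l\ge m.
$$
Apply (3.3) with $p=1$ to $\Lambda'$, conditionally on an arbitrary event in $\mathcal F_m$. For $\xi_l:=\max_{i\le l}\|\Lambda(i)\|_\Phi$, this yields
$$
\mathbb E[\xi_n-\xi_{m-1}\mid\mathcal F_m]\le\mathbb E[\zeta\mid\mathcal F_m],\qquad\zeta:=8\beta_1^2\|w\|_\Phi .
$$
By Garsia's lemma [Gar73], an adapted nondecreasing sequence with $\xi_0=0$ that has this property for all $m$ satisfies $\|\xi_n\|_{L_p}\le p\|\zeta\|_{L_p}$. $\square$

We can now state the main result. Let $\mathbb E'$ denote expectation over signs $\varepsilon_i'$ that are independent of everything else.

**Theorem 3.1.** *Let $X_1,\dots,X_n$ be a conditionally symmetric sequence of self-adjoint $d\times d$ random matrices, and let $\|\cdot\|_\Phi$ be a symmetric norm. Denote $S_m:=\sum_{i\le m}X_i$ and*
$$
\sigma_m:=\min\Big\{\Big\|\Big(\sum_{i\le m}X_i^2\Big)^{1/2}\Big\|_\Phi,\ \mathbb E'\Big\|\sum_{i\le m}\varepsilon_i'X_i\Big\|_\Phi\Big\}.
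$$
*Then, for every $1\le p<\infty$,*
$$
\Big\|\max_{m\le n}\|S_m\|_\Phi\Big\|_{L_p}\le C\min\big(\beta_p,\sqrt p\,\beta_1\big)\,\|\sigma_n\|_{L_p}.\tag{3.4}
$$
*Moreover, for all $\sigma>0$ and $t\ge1$,*
$$
\mathbb P\Big(\exists\,m\le n:\ \|S_m\|_\Phi>C\beta_1\sigma\sqrt t,\ \ \sigma_m\le\sigma\Big)\le e^{-t}.\tag{3.5}
$$
*The constant $C$ is absolute.*

**Remarks:**

1. For diagonal matrices, (3.4) implies an inequality of the form (3.1). Hence the best constant in (3.4) lies between $\beta_p$ and $C\beta_p$, for every norm, every dimension and every $p$. In particular, $\beta_p\le C\sqrt p\,\beta_1$.
2. Davis' inequality [Dav70] and the previous remark give $\beta_q\le C\sqrt q$ for $d=1$. By Fubini's theorem, the same bound holds for the $\ell_q$ norm in any dimension. Thus the Schatten norms are covered uniformly down to $q=1$. For the operator norm, the proof of Proposition 3.1(a) shows that $\beta_1^2\ge\lfloor\log_2d\rfloor$, so (3.5) does not improve on [Min11] in that case.
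3. The second term in $\sigma_n$ can be much smaller than the first. Let $X_i=\pm(v_0v_i^*+v_iv_0^*)$ with $v_0,\dots,v_n$ orthonormal. In the trace norm, the first term equals $n+\sqrt n$ and the second equals $2\sqrt n$.

*Proof.* Write $X_i=\varepsilon_iA_i$ with $A_i$ predictable, and let $\theta\ge1$ be as in Proposition 3.1. We apply Theorem 2.1 to each realization of $A_1,\dots,A_n$. The random vector $a$ then satisfies $\|a\|_\Phi\le2^{15}\sigma_n$.

As in [JOWZ26], we take differences between dyadic stopping levels. For $j\in\mathbb Z$, put
$$
B_{ji}:=\frac{A_i^{(2^{j+1})}-A_i^{(2^j)}}{3\cdot2^j}.
$$
By (i),
$$
A_i=3\sum_j2^jB_{ji},\qquad\sum_iB_{ji}^2\preceq I.
$$
Let $\Pi_j(m)$ be the projector onto the intersection of the ranges of $q_m^{(2^j)}$ and $q_m^{(2^{j+1})}$. Put $\rho_j(m):=\operatorname{rank}(I-\Pi_j(m))$ and $\rho_j(0):=0$. This sequence is predictable and nondecreasing in $m$.

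By (iii), $\rho_j(n)\le128\,h(2^{j-2})$. Thus $\rho_j(n)\ge k$ implies $2^j\le4a_k$, and
$$
\sum_j2^j\,\mathbf 1\{\rho_j(n)\ge k\}\le8a_k,\qquad k\ge1.\tag{3.6}
$$

Fix $j$ and omit it from the notation for the moment. By (ii), $\Pi(m)B_i\Pi(m)=0$ for $i\le m$. Consequently, every linear combination of $B_1,\dots,B_m$ has rank at most $2\rho(m)$, and
$$
\operatorname{tr}\sum_{i\le m}B_i^2\le2\operatorname{tr}\Big[(I-\Pi(m))\sum_{i\le m}B_i^2\Big]\le2\rho(m).\tag{3.7}
$$
For $k=1,2,4,\dots$, define
$$
\chi_k(i):=\mathbf 1\{\rho(i)\ge k\},\qquad Y_k(m):=\sum_{i\le m}\varepsilon_i\chi_k(i)B_i,\qquad R_k(m):=\sum_{i\le m}\chi_k(i)B_i^2.
$$

To estimate $\|Y_k(m)\|_{(k)}$, we use the function $\phi(x)=e^x-x-1$, following [HKZ11] and [Min11]. We also need the following result [Lie73].

**Theorem (Lieb).** *For self-adjoint $H$, the map $A\mapsto\operatorname{tr}\exp(H+\log A)$ is concave on positive definite matrices.*

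Since $\log\cosh x\le x^2/2$, it implies that, for self-adjoint $H$ and $B$,
$$
\tfrac12\operatorname{tr}e^{H+B-B^2/2}+\tfrac12\operatorname{tr}e^{H-B-B^2/2}\le\operatorname{tr}e^H.\tag{3.8}
$$
Set
$$
H_\pm(m):=\pm\theta Y_k(m)-\frac{\theta^2}2R_k(m),\qquad F(m):=\sum_\pm\operatorname{tr}\phi\big(H_\pm(m)\big),\qquad J(m):=k+\theta^2\operatorname{tr}R_k(m).
$$
The sequence $J$ is predictable. Write $\Delta:=J(m)-J(m-1)$. By (3.8), the average of $F(m)$ over the two values of $\varepsilon_m$ is at most $F(m-1)+\Delta$. Hence the average of $F(m)+J(m)$ is at most
$$
F(m-1)+J(m-1)+2\Delta\le\big(F(m-1)+J(m-1)\big)\frac{J(m)^2}{J(m-1)^2}.
$$
It follows that
$$
Z_k(m):=\frac{k\,\big(F(m)+J(m)\big)}{J(m)^2}
$$
is a sign supermartingale, equal to $1$ as long as $\chi_k(m)=0$.

Suppose that $\chi_k(m)=1$. Let $z_\pm$ be the mean of the positive parts of the $k$ largest eigenvalues of $H_\pm(m)$. Convexity and nonnegativity of $\phi$ give
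$$
e^{z_\pm-1}\le1+\phi(z_\pm)\le1+\frac{F(m)}k\le Z_k(m)\frac{J(m)^2}{k^2}.
$$
By (3.7), $J(m)\le3\theta^2\rho(m)$. Since $R_k(m)\preceq I$, we also have
$$
\|Y_k(m)\|_{(k)}\le k\theta+\frac k\theta(z_++z_-).
$$
Combining these bounds,
$$
\|Y_k(m)\|_{(k)}\le11\,k\,x_k,\qquad x_k:=\chi_k(m)\Big[\theta+\frac1\theta\log_+\frac{\rho(m)}k+\frac1\theta\log\big(1+Z_k(m)\big)\Big].\tag{3.9}
$$
This also holds when $\chi_k(m)=0$, because then $Y_k(m)=0$.

Next, we combine the different values of $k$. As $B_i=0$ whenever $\rho(i)=0$, we have $Y_1(m)=\sum_{i\le m}\varepsilon_iB_i$. The difference $Y_k-Y_{2k}$ involves only indices with $\rho(i)<2k$, so its rank is less than $4k$. If $2k\le d$, its trace norm is therefore at most $4\|Y_k\|_{(k)}+4\|Y_{2k}\|_{(2k)}$. For a power of two $K\le d$, telescoping gives
$$
\|Y_1(m)\|_{(K)}\le8\sum_{k=1,2,4,\dots,K}\|Y_k(m)\|_{(k)}.
$$
Let $\bar k$ be the smallest power of two with $\bar k\ge k$. Using (3.9), and rounding $K$ down to a power of two at the cost of a factor $2$, we get
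$$
\|Y_1(m)\|_{(K)}\le C\sum_{k=1}^Kx_{\bar k}\qquad\text{for every }K\le d.\tag{3.10}
$$

Now restore the index $j$. Let $w$ and $\Lambda(m)$ be the vectors of Proposition 3.1(b) built from $\chi_{j\bar k}$ and $Z_{j\bar k}$, $k\le d$. By (3.6), $w\le8a$. Also,
$$
\sum_j2^j\log_+\frac{\rho_j(m)}{\bar k}\le\sum_{u\ge0}\sum_j2^j\,\mathbf 1\{\rho_j(n)\ge2^uk\}\le8\sum_{u\ge0}a^{[u]}_k.
$$
Multiply (3.10) by $3\cdot2^j$ and sum over $j$. We obtain, for all $m\le n$,
$$
\mu(S_m)\prec_wC\Big(\theta a+\frac1\theta\sum_{u\ge0}a^{[u]}+\frac1\theta\Lambda(m)\Big).\tag{3.11}
$$
The two parts of Proposition 3.1 now give
$$
\Big\|\max_{m\le n}\|S_m\|_\Phi\Big\|_{L_p}\le C\theta\,\big\|\,\|a\|_\Phi\big\|_{L_p},
$$
which proves (3.4).

Finally, $\sigma_m$ is nondecreasing in $m$. It is a function of $A_1,\dots,A_m$, and hence predictable. Apply (3.4) with $p=t$ to the differences $X_i\mathbf 1\{\sigma_i\le\sigma\}$. Markov's inequality then yields (3.5). $\square$

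Relations (3.2) and (3.11) hold for every sequence of signs, and the construction depends on the norm only through the number $\theta$. Together they bound the singular values of $S_m$, in the sense of weak majorization, in terms of $a$ and a diagonal martingale $D_m$ driven by the same signs.

For a general martingale difference sequence $(X_i)$, let $(X_i')$ be its decoupled version. This means that, given the whole sequence $(X_i)$, the matrices $X_i'$ are independent and $X_i'$ has the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$. The sequence $X_i-X_i'$ is conditionally symmetric, and its conditional mean given $(X_i)$ is $X_i$. Jensen's inequality and (3.4) give the following.

**Corollary 3.1.** *For any self-adjoint martingale difference sequence and any $1\le p<\infty$,*
$$
\Big\|\max_{m\le n}\|S_m\|_\Phi\Big\|_{L_p}\le C\beta_p\,\Big\|\,\mathbb E'\Big\|\sum_{i\le n}\varepsilon_i'(X_i-X_i')\Big\|_\Phi\Big\|_{L_p}.
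$$
*If $X_i^2\preceq V_i$ a.s., where $V_i$ is a function of $X_1,\dots,X_{i-1}$, then the right-hand side can be replaced by $C\beta_p\big\|\,\|(\sum_iV_i)^{1/2}\|_\Phi\big\|_{L_p}$.*

**Remark.** Theorem 3.1 extends to compact self-adjoint operators on a separable Hilbert space. Let $\|\cdot\|_\Phi$ be a symmetric norm on finitely supported sequences. Put $\|A\|_\Phi:=\sup_d\|(\mu_1(A),\dots,\mu_d(A))\|_\Phi$, and let $\beta_p$ be the supremum of the finite-dimensional constants. Take finite rank projectors $P_d\uparrow I$. Replacing $X_i$ by $P_dX_iP_d$ does not increase either term in $\sigma_n$, while $\|P_dS_mP_d\|_\Phi\uparrow\|S_m\|_\Phi$. Thus (3.4) follows by monotone convergence, and (3.5) follows as before.

As a consequence, the inequality
$$
\mathbb E\max_{m\le n}\|S_m\|_\Phi\le c\,\mathbb E\Big\|\sum_{i\le n}\varepsilon_i'X_i\Big\|_\Phi\tag{3.12}
$$
holds with some finite $c$ for all conditionally symmetric sequences of compact self-adjoint operators *if and only if* it holds, with some finite constant, for diagonal ones. Indeed, (3.12) does not hold uniformly in the spaces $\ell_\infty^d$ [Gar90]. By the Maurey–Pisier theorem, a sequence space satisfying (3.12) therefore has finite cotype. In a Banach lattice of finite cotype, the Khintchine–Maurey inequality gives $\mathbb E'\|\sum_i\varepsilon_i'b_i\|_\Phi\le c'\|(\sum_ib_i^2)^{1/2}\|_\Phi$; see [HNVW17, Chapter 7] for both results. Hence $\beta_1<\infty$, and (3.4) applies.

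## 4. Application: integral operators under adaptive sampling

Let $K$ be a positive definite kernel on a measurable space, with $0<\kappa:=\sup_xK(x,x)<\infty$ and with a separable reproducing kernel Hilbert space $H_K$. Write $K_x:=K(\cdot,x)$. Suppose that we observe
$$
y_i=f(x_i)+\xi_i,\qquad i=1,2,\dots,
$$
where each point $x_i$ may be chosen as an arbitrary function of the earlier observations. Assume that $|\xi_i|\le1$ and that $\xi_i$ is symmetric given $x_i$ and the past.

Let $T_i:=\langle\cdot,K_{x_i}\rangle K_{x_i}$. The integral operator with weight $f$ over the sampled points, and its natural estimator, are
$$
L_n:=\frac1n\sum_{i=1}^nf(x_i)T_i,\qquad\hat L_n:=\frac1n\sum_{i=1}^ny_iT_i.
$$
We measure the error in the trace norm $\|\cdot\|_1$. Put
$$
\mathcal R_n:=\mathbb E'\Big\|\sum_{i=1}^n\varepsilon_i'T_i\Big\|_1.
$$
This quantity can be computed from the Gram matrix of the sample. If the points were fixed in advance and the noise consisted of random signs, then $\mathcal R_n/n$ would be exactly the expected error.

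**Corollary 4.1.** *Under these assumptions, for every $t\ge1$, with probability at least $1-e^{-t}$,*
$$
\|\hat L_n-L_n\|_1\le C\,\frac{\mathcal R_n+\kappa}n\,\sqrt{t+\log\log(3n)}\qquad\text{for all }n\ge1.
$$

*Proof.* The sequence $X_i=\xi_iT_i$ is conditionally symmetric. The contraction principle gives $\sigma_n\le\mathcal R_n\le n\kappa$, and $\beta_1\le C$ for the trace norm. For each integer $l\ge0$, apply (3.5) with $\sigma=2^l\kappa$ and with $t+2\log(l+2)$ in place of $t$, letting the time horizon tend to infinity. The exceptional probabilities sum to less than $e^{-t}$. For a given $n$, use the smallest $l$ with $\mathcal R_n\le2^l\kappa$. $\square$

The use of independent signs matters here. Suppose that $K(x_i,x_j)=1+n^{-1/2}\mathbf 1\{i=j\}$ for $i,j\le n$. Writing $K_{x_i}=v_0+n^{-1/4}v_i$ with orthonormal $v_i$, we see that $\mathcal R_n\le4\sqrt n$, whereas $\operatorname{tr}(\sum_iT_i^2)^{1/2}\ge n^{3/4}$. Up to the iterated logarithm, Corollary 4.1 then gives the rate $n^{-1/2}$, while the square function gives only $n^{-1/4}$.

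By Lidskii's theorem [Bha97], the same bound controls $\sum_j|\lambda_j(\hat L_n)-\lambda_j(L_n)|$. Here both operators are restricted to the span of $K_{x_1},\dots,K_{x_n}$, and their eigenvalues are listed in nonincreasing order.

## References

[Bha97] R. Bhatia. *Matrix analysis*. Springer, New York, 1997.

[Cuc71] I. Cuculescu. Martingales on von Neumann algebras. *J. Multivariate Anal.*, 1:17–27, 1971.

[CV07] S. Cox and M. Veraar. Some remarks on tangent martingale difference sequences in $L^1$-spaces. *Electron. Commun. Probab.*, 12:421–433, 2007.

[CV11] S. Cox and M. Veraar. Vector-valued decoupling and the Burkholder–Davis–Gundy inequality. *Illinois J. Math.*, 55(1):343–375, 2011.

[Dav70] B. Davis. On the integrability of the martingale square function. *Israel J. Math.*, 8:187–190, 1970.

[Gar73] A. M. Garsia. *Martingale inequalities: seminar notes on recent progress*. Benjamin, Reading, 1973.

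[Gar90] D. J. H. Garling. Random martingale transform inequalities. In *Probability in Banach spaces 6*, pages 101–119. Birkhäuser, Boston, 1990.

[Gur04] L. Gurvits. Classical complexity and quantum entanglement. *J. Comput. System Sci.*, 69(3):448–484, 2004.

[HKZ11] D. Hsu, S. M. Kakade, and T. Zhang. Dimension-free tail inequalities for sums of random matrices. arXiv:1104.1672, 2011.

[HM07] U. Haagerup and M. Musat. On the best constants in noncommutative Khintchine-type inequalities. *J. Funct. Anal.*, 250(2):588–624, 2007.

[HNVW17] T. Hytönen, J. van Neerven, M. Veraar, and L. Weis. *Analysis in Banach spaces, Volume II*. Springer, Cham, 2017.

[JOWZ26] Y. Jiao, A. Osękowski, L. Wu, and Y. Zuo. Best constants in noncommutative Burkholder inequalities. arXiv:2609.30600, 2026.

[JSWZ21] Y. Jiao, F. Sukochev, L. Wu, and D. Zanin. Distributional inequalities for noncommutative martingales. arXiv:2103.08847, 2021.

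[KS91] O. Kallenberg and R. Sztencel. Some dimension-free features of vector-valued martingales. *Probab. Theory Related Fields*, 88:215–247, 1991.

[KS24] A. Kroshnin and A. Suvorikova. Bernstein-type and Bennett-type inequalities for unbounded matrix martingales. arXiv:2411.07878, 2024.

[Lie73] E. H. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Advances in Math.*, 11:267–288, 1973.

[Min11] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. arXiv:1112.5448, 2011.

[MR26] D. Martinez-Taboada and A. Ramdas. Intrinsic dimension concentration inequalities for self-adjoint operators. arXiv:2602.13465, 2026.

[PX97] G. Pisier and Q. Xu. Non-commutative martingale inequalities. *Comm. Math. Phys.*, 189:667–698, 1997.

[PXZ25] Y. Peng, Y. Xin, and Z. Zhang. Matrix moment and concentration inequalities for martingales and ergodic Markov chains with applications in statistical learning. arXiv:2508.04327, 2025.

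[Tro11] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 16:262–270, 2011.
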